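# The limits of top-down ranking with submodular functions on a budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *max-submodular ranking* (MSR), one ranking has to serve many non-decreasing submodular functions, each of which receives the longest prefix that its budget allows. For unit costs, Zhang, Tatti and Gionis showed that filling the ranking greedily from the top is a 2-approximation. In this paper we ask whether a better rule for choosing the next item can improve this factor. We consider algorithms that fix positions from the top down and may evaluate any set with at most $\ell$ items outside the current prefix. Their computation and number of queries are unlimited. We prove that if $\ell$ is sublinear in the largest budget, then no deterministic algorithm of this kind guarantees a constant factor below 2, and no randomized one guarantees a constant factor below 1.9. For a single function, in contrast, $\ell=1$ suffices for the factor $e/(e-1)$. We also determine the worst-case ratios of the other two algorithms of Zhang et al. Their weighted greedy for unit costs, known to be a 3-approximation, has ratio exactly $13/5$, and the factor 4 of their knapsack algorithm is tight.

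## 1 Introduction

Greedy selection is the standard tool for submodular maximization. Under a cardinality constraint it approximates a non-decreasing submodular function within $e/(e-1)\approx1.58$ (Nemhauser et al. 1978), and polynomially many evaluations cannot give a better constant (Nemhauser and Wolsey 1978).

Many applications call for a ranking. A search engine, for example, shows one list to users who differ both in what they want and in how far they read. Zhang et al. (2022) model this task as *max-submodular ranking* (MSR), where each user has a submodular utility and a budget. For unit costs they prove that the greedy algorithm is a 2-approximation, and that this analysis is tight. In their tight example, impatient users are neglected. They therefore propose a weighted greedy that favors small budgets. It performs better in their unit-cost experiments, but their guarantee for it is only 3.

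This leaves open whether the factor 2 is due to a poor selection rule. One could tune the weights, let them change with the position, plan the remaining positions from the current marginal gains, or try all blocks of several items before committing to the next one. There is room for improvement, since continuous optimization over the whole ranking achieves $e/(e-1)$ (Asadpour et al. 2020).

We show that, as long as the lookahead is short relative to the largest budget, no deterministic rule of this kind improves the constant. The loss comes from fixing the top of the ranking before seeing how it interacts with the items far below.

We make the following contributions.

- For unit costs, no deterministic top-down algorithm with lookahead sublinear in the largest budget guarantees a constant factor below 2. The unweighted greedy is thus optimal in this class (Theorem 1).
- No randomized algorithm in the same class guarantees a constant factor below 1.9 (Theorem 2).
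- For unit costs, the weighted greedy of Zhang et al. has worst-case ratio exactly $13/5$ (Theorem 3).
- Their algorithm for knapsack constraints can lose a factor arbitrarily close to 4, even on modular functions (Theorem 4).

Section 2 reviews earlier work, and Section 3 defines the problem and the class of algorithms. Cardinality constraints are treated in Section 4 and knapsack constraints in Section 5. Section 6 lists open questions.

## 2 Related work

**Ranking with budgets.** Besides Zhang et al. (2022), the factor 2 for greedy was obtained by Ferreira et al. (2022) for coverage functions, by Asadpour et al. (2020) for an equivalent formulation of unit-cost MSR, and by Kleinberg et al. (2022) for ordered-submodular functions. The tight examples in this line of work concern one fixed greedy rule. Asadpour et al. reach $e/(e-1)$ by a reduction to matroid-constrained maximization (Calinescu et al. 2011). Their algorithm is not top-down in our sense. Zhang et al. (2023) study MSR with arriving functions or items, whereas here all functions and items are present from the start.

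**Lower bounds for greedy-like algorithms.** Proving bounds against a whole class of greedy-like algorithms is the theme of the priority model of Borodin et al. (2003). Huang and Borodin (2013) use this approach for unconstrained non-monotone submodular maximization. Downie et al. (2022) study algorithms that evaluate only small sets. Kapralov et al. (2013) show that greedy is optimal among polynomial-time algorithms for online submodular welfare, unless NP = RP. In their problem future items are unknown, while our algorithms may inspect and select any item at any time.

**Layered constructions.** Our hard functions have the form of rank functions of nested, or generalized Catalan, matroids (Bonin et al. 2003). The randomized bound hides good items behind random layers of decreasing size, an idea from lower bounds on parallel computation (Karp et al. 1988; Balkanski and Singer 2018). What we add is a way to couple the layers of functions with different budgets.

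**Knapsack constraints.** For one function, Baliga et al. (2026) show that the better of cost-efficient greedy and the best singleton attains a fraction of about $0.42944$ of the optimum in the worst case. Section 5 answers the corresponding question for the MSR algorithm of Zhang et al.

## 3 Problem definition

Let $V$ be a set of $n$ items with costs $c:V\to\mathbb R_+$. Let $f_1,\dots,f_m$ be non-decreasing submodular functions on $V$ with $f_i(\emptyset)=0$ and budgets $b_1,\dots,b_m$. We write $\pi_j$ for the set of the first $j$ items of a ranking $\pi$.

**Problem 1 (MSR; Zhang et al. 2022).** Find a permutation $\pi$ of $V$ that maximizes $\sum_i f_i(\pi_{j_i})$, where $j_i$ is the largest $j$ with $c(\pi_j)\le b_i$.

With unit costs we take the budgets to be positive integers, and we write $B=\max_i b_i$.

**Definition 1.** A *top-down algorithm with lookahead $\ell$* is given $V$ and the budgets. It maintains a sequence $P$, initially empty, and repeats the following operations in any order until $P$ contains all items:

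- query $f_i(S)$, for any $i$ and any $S\subseteq V$ with $|S\setminus P|\le\ell$;
- irrevocably append an item of $V\setminus P$ to $P$.

Neither the running time nor the number of queries is bounded. A query may omit items of $P$ and may exceed the budget of the function.

For unit costs, the greedy algorithm of Zhang et al. places at position $t$ an item $v$ that maximizes
$$\sum_{i:\,b_i\ge t}\alpha_i\,f_i(v\mid\pi_{t-1}),$$
where $f(v\mid S)=f(S\cup\{v\})-f(S)$. It is called Greedy-U when $\alpha_i=1$ and Greedy-W when $\alpha_i=1/b_i$. Both are top-down with lookahead 1, and so is any variant whose coefficients depend on the position and on earlier answers.

We denote by ALG the value of an algorithm's ranking, and by OPT the value of an optimal ranking $\pi^*=(v_1^*,v_2^*,\dots)$. A randomized algorithm guarantees the factor $\rho$ if $\rho\,\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}$ on every fixed instance. We use $x_+=\max\{x,0\}$ and the indicator $I[\cdot]$. Item weights are extended to sets by summation.

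## 4 Cardinality constraints

All costs in this section are 1. Both of our general lower bounds use the following standard family of functions.

**Observation 1.** *Let $a_0\ge a_1\ge\dots\ge a_G\ge0$ be item weights, ordered pointwise. Let $C_0=0$ and $C_1,\dots,C_G\ge0$. Then*
$$f(S)=\min_{0\le g\le G}\{C_g+a_g(S)\}$$
*is non-decreasing and submodular, and $f(\emptyset)=0$.*

*Proof.* Only submodularity needs an argument. Let $g$ and $g'$ attain the minimum for $S$ and $T$, respectively, with $g\le g'$. Since $a_g(S\setminus T)\ge a_{g'}(S\setminus T)$,
$$f(S)+f(T)\ge C_g+a_g(S\cap T)+C_{g'}+a_{g'}(S\cup T)\ge f(S\cap T)+f(S\cup T).\qquad\square$$

We call the term with index $g$ the $g$-th *layer* of $f$.

### 4.1 Deterministic top-down algorithms

**Theorem 1.** *Let $m,W,\ell$ be positive integers. For every deterministic top-down algorithm with lookahead $\ell$, there is a unit-cost instance with $m$ functions and budgets $b_i=iW$ on which*
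$$\mathrm{OPT}\ge m^2W\qquad\text{and}\qquad\mathrm{ALG}\le\frac{m(m+1)}2W+\frac{m(m-1)}2\ell .$$

If $W\ge m\ell$, the ratio is at least $2m/(m+2)\ge2-4/m$. Thus a lookahead of $B/m^2$ cannot bring the ratio below $2-4/m$. Fixing $m$ and letting $W$ grow, we see that no deterministic algorithm with $\ell=o(B)$ guarantees a constant below 2.

In the proof each item is a word, and an occurrence of the letter $i$ is worth one unit to $f_i$. Every $W$ steps, one coordinate of the words all but stops counting. All items are then equally good for the algorithm. A much better ranking is obtained by transposing the words that the algorithm selected.

*Proof.* Consider the $m!$ words $(\lambda_1,\dots,\lambda_m)$ with $\lambda_s\in\{s,\dots,m\}$ for every $s$. The universe contains $2mW$ items for each word, and $\lambda(v)$ denotes the word of item $v$. For $g\ge0$ define
$$N_{i,g}(v)=|\{s>g:\lambda_s(v)=i\}|.$$
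A letter in a coordinate $s>g$ is itself larger than $g$. Hence
$$\sum_{i>g}N_{i,g}(v)=m-g\qquad\text{for every item }v\text{ and }0\le g\le m.\tag{1}$$

**Step 1: the instance.** Divide the first $mW$ positions into $m$ phases of length $W$. A phase ends when its last item is appended. Let $Q_t=\{q_{t,1},\dots,q_{t,W}\}$ be the items appended in phase $t$, and let $P_t=Q_1\cup\dots\cup Q_t$, with $P_0=\emptyset$. Define
$$L_{i,g}(S)=g\ell+\sum_{t=1}^gN_{i,t-1}(Q_t)+N_{i,g}(S\setminus P_g),\qquad f_i(S)=\min_{0\le g<i}L_{i,g}(S).$$
The weights $N_{i,g}(v)\,I[v\notin P_g]$ are non-increasing in $g$, so Observation 1 applies for any choice of the sets $Q_t$.

We obtain these sets by simulating the algorithm. During phase $t$, we answer a query for $f_i(S)$ with
$$\min_{0\le g<\min\{i,t\}}L_{i,g}(S).$$
This answer depends only on $Q_1,\dots,Q_{t-1}$, so the simulation is well defined.

We claim that every answer agrees with the final function. Suppose $S$ is queried in phase $t$, and let $t\le g<i$. Then $|S\setminus P_g|\le\ell$. Since $S\setminus P_{g-1}\subseteq Q_g\cup(S\setminus P_g)$,
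$$
\begin{aligned}
L_{i,g}(S)-L_{i,g-1}(S)&=\ell+N_{i,g-1}(Q_g)+N_{i,g}(S\setminus P_g)-N_{i,g-1}(S\setminus P_{g-1})\\
&\ge\ell+N_{i,g}(S\setminus P_g)-N_{i,g-1}(S\setminus P_g)\\
&\ge\ell-|S\setminus P_g|\ \ge\ 0 .
\end{aligned}
$$
The omitted layers therefore do not lower the minimum. Consequently, on the fixed instance $f_1,\dots,f_m$ the algorithm selects exactly $Q_1,\dots,Q_m$.

**Step 2: bounding ALG.** Function $f_i$ receives $P_i$, and so
$$
\begin{aligned}
\mathrm{ALG}&\le\sum_{i=1}^mL_{i,i-1}(P_i)=\sum_{i=1}^m(i-1)\ell+\sum_{t=1}^m\sum_{i\ge t}N_{i,t-1}(Q_t)\\
&=\frac{m(m-1)}2\ell+\sum_{t=1}^m(m-t+1)W.&&\triangleright\text{ Equation (1)}
\end{aligned}
$$
This is the stated upper bound.

**Step 3: bounding OPT.** For $k\in[m]$ and $j\in[W]$, choose an item $o_{k,j}$ with the word
$$\lambda_s(o_{k,j})=\begin{cases}\lambda_k(q_{s,j})&\text{if }s<k,\\ s&\text{if }s\ge k.\end{cases}$$
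This is a valid word, because $\lambda_k(q_{s,j})\ge k>s$ in the first case. There are enough copies to choose these items distinct and outside $P_m$. Rank them by increasing $k$. Then $f_i$ receives $O_i=\{o_{k,j}:k\le i,\ j\in[W]\}$.

Let $g<i$ and $k\le i$. Coordinate $i$ of $o_{k,j}$ holds the letter $i$, and its other occurrences lie before coordinate $k$. Thus
$$N_{i,g}(o_{k,j})=1+|\{t:g<t<k,\ \lambda_k(q_{t,j})=i\}|.$$
We sum over $k\le i$ and $j\in[W]$. As the letter $i$ never occurs after coordinate $i$, we get
$$N_{i,g}(O_i)=iW+\sum_{g<t<i}N_{i,t}(Q_t).$$
Using $N_{i,t-1}\ge N_{i,t}$ for the phases $t\le g$, we conclude that every layer of $f_i$ satisfies
$$L_{i,g}(O_i)\ge iW+\sum_{t<i}N_{i,t}(Q_t).$$
Summing over $i$ and applying Equation (1) gives
$$\mathrm{OPT}\ge\sum_{i=1}^miW+\sum_{t=1}^m(m-t)W=m^2W.\qquad\square$$

### 4.2 Randomized top-down algorithms

The instance above depends on the items that the algorithm selects, so it does not apply to randomized algorithms. We now give a distribution of instances that is fixed in advance.

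**Theorem 2.** *For every $\varepsilon>0$ there is an integer $m$ with the following property. Let $\ell\ge1$ and $W\ge m^2(m+1)\ell$ be integers. For every randomized top-down algorithm with lookahead $\ell$, there is a unit-cost instance with $m$ functions and budgets $b_i=iW$ on which $\mathrm{OPT}>(1.9-\varepsilon)\,\mathbb E[\mathrm{ALG}]$.*

In particular, no randomized algorithm with $\ell=o(B)$ guarantees a constant below 1.9. We describe the distribution and prove two lemmas before proving the theorem.

**Step 1: the distribution.** Let $m\ge2$, and set
$$\gamma=0.9,\qquad\psi_i=\frac1{i(i+1)},\qquad h=\frac Wm,\qquad G=mW,\qquad p=\frac1{m^3W}.$$
For $i,k\in[m]$ and $y\ge0$ define
$$r_{i,k}(y)=I[k\le i]+I[k=i]\,(\gamma i-y)_+ .$$
This function is non-increasing in $y$, and it is at most $i+1$.

Each item $v$ has a known *type* $k(v)\in[m]$. For each pair $(i,v)$ we toss a sequence of independent coins, each of which succeeds with probability $p$. The *depth* $D_i(v)$ is the index of the first failure, so $\Pr[D_i(v)>g]=p^g$. Define
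$$a_{i,g}(v)=r_{i,k(v)}(g/m)\,I[D_i(v)>g],\qquad f_i(S)=\psi_i\min_{0\le g\le G}\{gh+a_{i,g}(S)\}.$$
Observation 1 applies to every outcome of the coins.

Call an item *deep* if all its $m$ depths exceed $G$. We take so many items that, with probability at least $1-1/m$, every type contains $W$ deep items.

**Step 2: reduction to a differential equation.** Given a ranking, let $\kappa(t)$ be the type of the item at position $\lceil tW\rceil$, for $t\in(0,m]$. Let $z_i$ be the continuous solution of
$$z_i(0)=0,\qquad z_i'(t)=r_{i,\kappa(t)}(z_i(t)).\tag{2}$$
Here and below, derivatives are taken outside finitely many breakpoints.

**Lemma 1.** *For every deterministic top-down algorithm with lookahead $\ell$, with probability at least $1-1/m$, its ranking satisfies*
$$f_i(\pi_{iW})\le\psi_iW\Big(\frac m{m-1}\,z_i(i)+\frac2m\Big)\qquad\text{for all }i.$$

*Proof.* Let $h'=(1-1/m)h$, so that $h-h'=W/m^2\ge(m+1)\ell$.

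During the first $mW$ appends we maintain a *level* $g_i$ for each function, initially 0. After an append, we increase $g_i$ by one if the items appended at the current level have total weight $a_{i,g_i}$ greater than $h'$. No level exceeds $G$. Call the append of $v$ *lucky* if $D_i(v)>g_i+1$ for some $i$, where $g_i$ is taken before the update.

Suppose no append has been lucky so far. Items appended at earlier levels then have weight zero in layer $g_i$, so $a_{i,g_i}(P)\le h'$. For every $S$ with $|S\setminus P|\le\ell$ we obtain
$$g_ih+a_{i,g_i}(S)\le g_ih+h'+(m+1)\ell\le(g_i+1)h.\tag{3}$$
Every later layer is at least $(g_i+1)h$. Hence $f_i(S)$ is determined by the layers $0,\dots,g_i$.

Until the first lucky append, we can therefore simulate the algorithm and the levels while inspecting only the first $g_i$ coins of each pair $(i,v)$ with $v\notin P$. An append of $v$ is lucky only if, for some $i$, the uninspected coin number $g_i+1$ of $(i,v)$ succeeds. This has conditional probability at most $mp$. So a lucky append occurs among the first $mW$ with probability at most $mW\cdot mp=1/m$. Assume from now on that none occurs.

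We claim that if $f_i$ enters level $g$ at time $t$, that is, after $tW$ appends, then $z_i(t)\ge(g-1)h'/W$. This holds for $g=0$. Suppose it holds for $g$, and let level $g+1$ be entered at time $t'$.

- If $z_i(t')\ge g/m$, we are done, because $g/m\ge gh'/W$.
- Otherwise $z_i<g/m$ throughout $[t,t']$, as $z_i$ is non-decreasing. Each item $v$ appended in this period then increases $z_i$ by at least $r_{i,k(v)}(g/m)/W\ge a_{i,g}(v)/W$. The total increase exceeds $h'/W$, so $z_i(t')\ge gh'/W$.

This proves the claim. At time $i$ we thus have $g_i+1\le Wz_i(i)/h'+2$. Equation (3) with $S=P=\pi_{iW}$ completes the proof. $\square$

**Step 3: bounding every order of types.** We next show that no choice of $\kappa$ earns much. The idea is to credit $f_i$ with one unit per unit of time until time $\gamma i$, whatever type is selected, and then to deduct the credit that is never collected.

**Lemma 2.** *For every piecewise constant $\kappa:(0,m]\to[m]$, the solutions of (2) satisfy $\sum_i\psi_iz_i(i)\le2+\ln m$.*

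*Proof.* On $[0,i]$ define $E_i$ and $Z_i$ by $E_i(0)=Z_i(0)=0$ and
$$
\begin{aligned}
E_i'&=I[\kappa>i,\ t<\gamma i]-I[\kappa=i]\,E_i,\\
Z_i'&=I[\kappa\le i]+I[\kappa=i]\big((\gamma i-t)_++E_i\big).
\end{aligned}
$$
Then $E_i\ge0$, and
$$(Z_i+E_i)'=I[\kappa\le i\text{ or }t<\gamma i]+I[\kappa=i]\,(\gamma i-t)_+.\tag{4}$$
It follows that $Z_i+E_i\ge\min\{t,\gamma i\}$, so $(\gamma i-Z_i)_+\le(\gamma i-t)_++E_i$. In other words, $Z_i'\ge r_{i,\kappa}(Z_i)$. Since $r_{i,\kappa}$ is non-increasing, the difference $z_i-Z_i$ cannot grow while it is positive. Hence $z_i\le Z_i$.

Let $M_i(t)$ be the length of the set $\{s\in(t,i):\kappa(s)=i\}$. Solving the linear equation for $E_i$ gives
$$E_i(i)=\int_0^{\gamma i}I[\kappa(t)>i]\,e^{-M_i(t)}\,dt.$$
Together with Equation (4), this yields $\sum_i\psi_iz_i(i)\le\int_0^mJ(t)\,dt$, where
$$J(t)=\sum_{\substack{i\in[m]:\ i\ge t,\\ i\ge\min\{j,k\}}}\psi_i\;+\;\psi_k(\gamma k-t)_+\;-\;\sum_{i=j}^{k-1}\psi_ie^{-M_i(t)},$$
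with $k=\kappa(t)$ and $j=\lfloor t/\gamma\rfloor+1$. Note that $t<\gamma i$ if and only if $i\ge j$.

We always have $J(t)\le2$, so it suffices to prove $J(t)\le1/t$ for $t\ge1$. We use $\psi_i=1/i-1/(i+1)$. If $k<j$, the last two terms vanish, and the first is at most $1/t$.

Now let $k\ge j$. For an integer $s$ with $j\le s\le m$, the sets measured by $M_j(t),\dots,M_s(t)$ are disjoint subsets of $(t,s)$. Therefore
$$\sum_{i=j}^s(M_i(t)-1)\le j-1-t\le t/\gamma-t.$$
The weights $\psi_i$ are positive and decreasing, and $\psi_j\le\gamma^2/t^2$. Summation by parts gives
$$\sum_{i=j}^{k-1}\psi_i(M_i(t)-1)\le\psi_j\,(t/\gamma-t)\le\frac{\gamma(1-\gamma)}t.$$
The minimum of $e^{-M}+(M-1)/4$ over $M$ is $(\ln4)/4$, which exceeds $\eta=0.345$. Consequently,
$$\sum_{i=j}^{k-1}\psi_ie^{-M_i(t)}\ge\eta\Big(\frac1j-\frac1k\Big)-\frac{\gamma(1-\gamma)}{4t}.$$
The first term of $J(t)$ is at most $1/j$, and the second is at most $(\gamma k-t)/k^2$. Writing $x=t/k$ and using $t/j\le\gamma$, we get
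$$
\begin{aligned}
tJ(t)&\le(1-\eta)\gamma+x(\eta+\gamma-x)+\gamma(1-\gamma)/4\\
&\le(1-\eta)\gamma+(\eta+\gamma)^2/4+\gamma(1-\gamma)/4\\
&=0.5895+0.38750625+0.0225\ <\ 1.\qquad\square
\end{aligned}
$$

*Proof of Theorem 2.* Suppose every type contains $W$ deep items. Rank $W$ deep items of type 1 first, then $W$ of type 2, and so on. Put $y=g/m$. On the first $iW$ items, layer $g$ of $f_i/\psi_i$ equals
$$W\big(y+i+(\gamma i-y)_+\big)\ge1.9\,iW.$$
Since $\sum_{i\le m}i\psi_i\ge\ln m-1$, we obtain
$$\mathbb E[\mathrm{OPT}]\ge1.9\,(1-1/m)(\ln m-1)\,W.$$

On every instance, layer 0 shows that $f_i(\pi_{iW})\le\psi_i\cdot iW(i+1)=W$, so $\mathrm{ALG}\le mW$. The exceptional event of Lemma 1 thus contributes at most $W$ to the expectation. For each fixed outcome of the algorithm's own coins, Lemmas 1 and 2 give
$$\mathbb E[\mathrm{ALG}]\le\Big(\frac m{m-1}(2+\ln m)+\frac2m+1\Big)W.$$
The same bound holds after averaging over those coins.

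The quotient of the two bounds depends only on $m$ and tends to $1.9$. For large $m$, the expectation of $\mathrm{OPT}-(1.9-\varepsilon)\mathrm{ALG}$ is therefore positive. It must then be positive for some fixed instance. $\square$

### 4.3 Weighted greedy

We turn to the exact ratio of Greedy-W. As in Zhang et al. (2022), the upper bound is a weighted sum of greedy inequalities. We add two ingredients: step $t$ is also compared with optimal items at positions after $t$, and marginal gains are measured against the current prefix rather than the final one.

**Theorem 3.** *For unit costs, Greedy-W satisfies $\mathrm{OPT}\le\frac{13}5\mathrm{ALG}$. No smaller constant is valid, regardless of how ties are broken.*

*Proof.* **Step 1: the upper bound.** Pad both $\pi$ and $\pi^*$ with items of no value, so that all positions used below exist. Write $x_{it}=f_i(\pi_t)-f_i(\pi_{t-1})$. For all $t$ and $k$, the greedy choice ensures
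$$\sum_{i:\,b_i\ge t}\frac{x_{it}}{b_i}\ \ge\ \sum_{i:\,b_i\ge t}\frac{f_i(v_k^*\mid\pi_{t-1})}{b_i}.\tag{5}$$

For integers $t\ge0$ and $k\ge1$ define
$$A(t,k)=\begin{cases}t&\text{if }k\le t,\\ \frac45(3t-2k)_+&\text{if }k>t.\end{cases}$$
This function is non-decreasing in $t$ and non-increasing in $k$, and $A(0,k)=0$. Let $d_{tk}=A(t,k)-A(t-1,k)\ge0$. Since $\sum_kA(t,k)=t^2+\frac45\sum_{j\ge1}(t-2j)_+$, we have
$$d_t:=\sum_kd_{tk}=2t-1+\frac45\Big\lfloor\frac{t-1}2\Big\rfloor\le\frac{12}5t.$$
For $t\le b$ we also have $A(t,b)\ge\frac45(3t-2b)$. Hence
$$d_t-A(t,b)\le\tfrac85\,b\qquad\text{for all }t\le b.\tag{6}$$

Multiply Equation (5) by $d_{tk}$, sum over $t$ and $k$, and discard the terms with $k>b_i$ on the right. This gives
$$\sum_i\frac1{b_i}\sum_{t\le b_i}d_tx_{it}\ \ge\ \sum_i\frac1{b_i}\sum_{k\le b_i}\sum_{t\le b_i}d_{tk}\,f_i(v_k^*\mid\pi_{t-1}).\tag{7}$$

Fix $i$ and write $b=b_i$. The gain $f_i(v_k^*\mid\pi_{t-1})$ is non-negative and non-increasing in $t$, and $A(t,k)\ge A(t,b)$ for $k\le b$. Therefore
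$$
\begin{aligned}
\sum_{k\le b}\sum_{t\le b}d_{tk}\,f_i(v_k^*\mid\pi_{t-1})
&\ge\sum_{t\le b}d_{tb}\sum_{k\le b}f_i(v_k^*\mid\pi_{t-1})&&\triangleright\text{ summation by parts}\\
&\ge\sum_{t\le b}d_{tb}\big(f_i(\pi_b^*)-f_i(\pi_{t-1})\big)&&\triangleright\text{ submodularity, monotonicity}\\
&=b\,f_i(\pi_b^*)-\sum_{t\le b}\big(b-A(t,b)\big)x_{it}.&&\triangleright\ A(b,b)=b
\end{aligned}
$$
Substituting into Equation (7) and applying Equation (6), we conclude that
$$\mathrm{OPT}\le\sum_i\sum_{t\le b_i}\Big(1+\frac{d_t-A(t,b_i)}{b_i}\Big)x_{it}\le\frac{13}5\,\mathrm{ALG}.$$

**Step 2: the lower bound.** Fix an integer $T$, and set
$$\sigma_s=\frac1{s(s+1)},\qquad\Delta_s=\sigma_s-\sigma_{s+1}=\frac{2\sigma_s}{s+2},\qquad n_s=\Big\lceil\frac s2\Big\rceil+1.$$
Note that $\sigma_s/n_s\le\Delta_s$. The items are $u_1,\dots,u_T$ and $o_1,\dots,o_{T+n_T}$. For each $s\in[T]$ we create a group of functions of two kinds:

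- for each $k\le s$, a *private* function $s\Delta_s\,I[o_k\in S]$ with budget $s$;
- for each $k$ with $s<k\le s+n_s$, a *shared* function $(k\sigma_s/n_s)\,I[u_s\in S\text{ or }o_k\in S]$ with budget $k$.

Suppose Greedy-W has selected $u_1,\dots,u_{t-1}$, where $t\le T$. For $s\ge t$, the score of $u_s$ is $\sigma_s$. An item $o_k$ appears in at most one function of each group $s$, and that function adds at most $\Delta_s$ to its score. For $s<t$ it adds nothing, because it is either out of budget or already satisfied. So the score of $o_k$ is at most $\sum_{s=t}^T\Delta_s<\sigma_t$, and the algorithm must select $u_t$.

After $T$ steps all private functions are out of budget. Greedy-W thus satisfies exactly the shared functions, and
$$\mathrm{ALG}=\sum_{s=1}^T\sigma_s\Big(s+\frac{n_s+1}2\Big)=\frac54\ln T+O(1).$$
The ranking $(o_1,o_2,\dots)$ satisfies every function, so
$$\mathrm{OPT}=\mathrm{ALG}+\sum_{s=1}^Ts^2\Delta_s=\frac{13}4\ln T+O(1).$$
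The ratio tends to $13/5$ as $T\to\infty$. $\square$

## 5 Knapsack constraints

For general costs, Zhang et al. (2022) return the better of two rankings.

The first is built by a cost-efficient greedy. It appends the item with the largest total marginal gain per unit of cost, counting only the functions whose budgets still admit that item.

The second is built by a dynamic program that credits $f_i(v)$ only when $v$ fits within $b_i$ and is *large* for $f_i$, that is, $2c(v)>b_i$. It rounds these credits with an accuracy parameter $\delta\in(0,1)$ and returns a cheapest sequence of maximum rounded credit.

Zhang et al. prove the factor $3+1/(1-\delta)$ for the combination. We show that its limit, 4, is tight.

**Theorem 4.** *There are instances with five items and four modular functions on which the ratio of this algorithm is arbitrarily close to 4.*

*Proof.* Let $0<\varepsilon<1/2$ and $M=5/\varepsilon$. The budgets are $b_1=2$, $b_2=4$, $b_3=8$ and $b_4=M+4$. Each item has positive value for exactly one function.

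| Item | Cost | Function | Value |
|---|---|---|---|
| $v_1$ | $1$ | $f_1$ | $1$ |
| $v_2$ | $1$ | $f_1$ | $1$ |
| $v_3$ | $1+\varepsilon$ | $f_2$ | $1+2\varepsilon$ |
| $v_4$ | $4$ | $f_3$ | $\varepsilon$ |
| $v_5$ | $M$ | $f_4$ | $1$ |

The greedy starts with $v_3$, the only item whose gain per unit of cost exceeds 1. Now neither $v_1$ nor $v_2$ fits within $b_1$. It next selects $v_4$, since $\varepsilon/4>1/M$. The prefix then costs $5+\varepsilon$, so $v_5$ no longer fits within $b_4$. The greedy ranking has value $1+3\varepsilon$.

Only $v_5$ is large for the function that values it, so the dynamic program returns $(v_5)$. As $M>8$, every completion of this sequence has value 1.

The ranking $(v_1,v_2,v_3,v_5,v_4)$ has value $4+2\varepsilon$. The ratio is at least $(4+2\varepsilon)/(1+3\varepsilon)$, which tends to 4 as $\varepsilon\to0$. $\square$

## 6 Conclusions

We have examined how far the three guarantees of Zhang et al. (2022) can be improved. The factor 2 is optimal among deterministic top-down algorithms whose lookahead is sublinear in the largest budget. The factor 3 of the weighted greedy improves to exactly $13/5$, and the factor 4 is tight for their knapsack algorithm.

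For randomized top-down algorithms with sublinear lookahead, we have only placed the optimal factor between 1.9 and 2, and we do not know whether randomization helps. Our two general lower bounds also use large universes and general submodular functions given by value queries. It remains open whether they hold for 0–1 activation functions.
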